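\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{rem}{Remark}
\newcommand{\tp}{^{\top}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\Lo}{L^{\circ}}
\newcommand{\Do}{D^{\circ}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\proof}{\noindent{\em Proof. }}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{Global convergence of alternating minimization for Factor Analysis with Gaussian loadings and arbitrary noise variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the alternating minimization algorithm that fits a covariance matrix by a positive semidefinite matrix of rank at most $r$ plus a nonnegative diagonal matrix. The input is the exact $n\times n$ covariance of an $r$-factor model whose loading matrix has independent $\mathcal N(0,\Phi)$ rows. The noise variances do not depend on the loadings and are otherwise arbitrary. Let $\chi=\min\{r,\cond\Phi\}$. We prove that, with probability at least $1-C(\chi\log n)^{14}\sqrt{r/n}$, the algorithm converges linearly to the true decomposition from every starting point, and the least squares cost has no other local minimum. The number of iterations per digit is polynomial in $n$ and in the noise-to-signal ratio. For bounded condition number the failure probability is sharp up to logarithms: for a suitable $\Phi$ with $\cond\Phi=4$, large $n$, $2\le r\le n/\log^7n$ and large noise, a spurious local minimum exists with probability at least $c\sqrt{r/n}/\log n$.
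\end{abstract}

\section{Introduction}

Since the work of Spearman \cite{Sp}, \textit{Factor Analysis} has explained a covariance matrix as a low rank part, due to a few common factors, plus a diagonal part, due to noise. The simplest way to fit this model is to update the two parts in turn. Ciccone, Ferrante and Zorzi \cite{CFZ} report that this procedure, started at random, recovers randomly generated decompositions to numerical precision. Their analysis concerns convergence to a local minimum, under hypotheses on the iterates. It leaves open why the minimum that is reached is the true one.

There is a real obstacle. If a variable has a large noise variance, the algorithm may spend a whole factor on that variable and drop one of the true factors. We call such a variable a \textit{spike}. A spike that survives produces a wrong solution, for instance a Heywood case, in which an estimated noise variance is zero. One can keep spikes from forming by assuming small noise, by prescribing the starting point, or by adding a penalty.

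In this work we do none of these. We prove that for Gaussian loadings, outside an event of small probability, no configuration of spikes is stationary, however large and uneven the noise variances are. The algorithm then finds the true decomposition from every starting point. This covers ranks up to $n/\mathrm{polylog}(n)$ when the condition number of the factors is bounded, and arbitrary condition numbers when $r\le n^{1/30}$. We also show that the exceptional event does occur. For bounded condition number, its worst-case probability is $\sqrt{r/n}$ up to logarithms.

This order has a simple heuristic explanation. Suppose that variable $i$ has displaced the weakest factor, whose unit loading vector is $v$. The missing factor shrinks the spike with a force proportional to $v_i^2$. The negative eigenvalues of the residual sustain it with a force that is, on the same scale, of order $r/n^4$. The second force wins with probability about $\sqrt{r/n^3}$, and there are $n$ variables. A proof has to treat any number of spikes, and has to account for perturbations of $v$ that are much larger than this threshold.

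Section \ref{sec:prel} states the problem and reviews the literature. Section \ref{sec:alg} recalls the algorithm and gives the results. Section \ref{sec:rand} collects properties of the loadings, which are used in the convergence analysis of Section \ref{sec:conv}. Section \ref{sec:low} constructs spurious minima.

\subsection{Notation}
We write $\nm{\cdot}$ for the Euclidean and spectral norms, $\nm{\cdot}_F$ for the Frobenius norm and $\ip{\cdot,\cdot}$ for the Euclidean or trace inner product. For a real number or a symmetric matrix, $X=X^+-X^-$ is the splitting into positive and negative parts, and $|X|=X^++X^-$. The rows of $X$ indexed by $S$ form $X_S$, and $X_{S,I}$ is a submatrix. For diagonal $\Delta$, the symbols $\Delta_j$ and $\Delta_S$ denote a diagonal entry and a diagonal block. Blocks are padded with zeros when needed. Both $a\lesssim b$ and $a=O(b)$ involve absolute constants only. For matrices, $O(\cdot)$ refers to the Frobenius norm in Section \ref{sec:conv} and to the spectral norm in Section \ref{sec:low}.

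\section{Preliminaries and Problem Definition}\label{sec:prel}

Let $\mathcal L_{n,r}$ be the set of positive semidefinite $n\times n$ matrices of rank at most $r$, and $\mathcal D_n$ the set of nonnegative diagonal matrices. The \textit{minimum residual} problem \cite{HJ}, in the form used in \cite{CFZ}, is
\begin{equation}\label{prob}
\min_{L\in\mathcal L_{n,r},\,D\in\mathcal D_n}\nm{\Sigma-L-D}_F^2 .
\end{equation}
It is NP-hard in general \cite{TVX}. We consider the random instances
\begin{equation}\label{model}
\Sigma=\Lo+\Do,\qquad \Lo=G\Phi G\tp ,
\end{equation}
where $G\in\mathbb R^{n\times r}$ has independent standard Gaussian entries, while $\Phi\succ0$ and $\Do\in\mathcal D_n$ are deterministic. The nonzero eigenvalues of $\Lo$, in \emph{increasing} order, are $\lambda_1\le\dots\le\lambda_r$. The corresponding unit eigenvectors $u_l$ form the matrix $U$, and $P=UU\tp$.

Other methods are known to recover $(\Lo,\Do)$. Minimum trace factor analysis, a semidefinite program, is exact if $\max_jP_{jj}<1/2$ \cite{SCPW}; see \cite{LS} for a version that tolerates noise. HeteroPCA \cite{ZCW} is an iteration very close to the one studied here. Its guarantees, and those of its deflated version \cite{ZC}, allow any $\Do$, but they concern the starting point obtained by deleting the diagonal of $\Sigma$. Yeon and Anitescu \cite{YA} analyze the alternating iteration locally, and also from $D=0$ under the condition $\nm{\Do}<\lambda_1/2$. The landscape theorems for matrix completion in \cite{GLM,GJZ} use a penalty on the row norms of the factor, which suppresses spikes. Our question is about the unpenalized cost \eqref{prob} on its whole domain, and none of these results answers it.

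\section{The Algorithm and the Main Results}\label{sec:alg}

If $X=\sum_a\theta_ax_ax_a\tp$ is a spectral decomposition with $\theta_1\ge\dots\ge\theta_n$, then $P_{\mathcal L}(X)=\sum_{a\le r}\theta_a^+x_ax_a\tp$ is a nearest point to $X$ in $\mathcal L_{n,r}$. Ties may be broken in any way. The nearest point in $\mathcal D_n$ is $P_{\mathcal D}(X)=\diag(X_{11}^+,\dots,X_{nn}^+)$. The algorithm of \cite{CFZ} starts from $D_0\in\mathcal D_n$ and computes
\begin{equation}\label{alg}
L_t=P_{\mathcal L}(\Sigma-D_{t-1}),\qquad D_t=P_{\mathcal D}(\Sigma-L_t).
\end{equation}
This is the classical iterated principal factor method \cite{Ha}, with negative variances replaced by zero. Set
\[
\chi=\min\{r,\cond\Phi\},\qquad \omega=1+\nm{\Do}/\lambda_1,\qquad \beta=n^{-11}\omega^{-4}.
\]

\begin{theo}\label{main}
There is an absolute constant $C$ such that, in model \eqref{model} with $n\ge3$ and $1\le r\le n$, the following hold with probability at least
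\[
1-C(\chi\log n)^{14}\sqrt{r/n}.
\]
\begin{enumerate}
\item[(i)] For every $D_0\in\mathcal D_n$ and every $t\ge0$,
\[
\nm{D_t-\Do}_F+\nm{L_{t+1}-\Lo}_F\le 5\beta^{-1}e^{-\beta t/2}\,\nm{\Sigma-L_1-D_0}_F .
\]
\item[(ii)] $(\Lo,\Do)$ is the only fixed point of \eqref{alg} and the only local minimizer of \eqref{prob}.
\item[(iii)] For every $\epsilon>0$ there is $\eta>0$, depending on $\epsilon$ and $\Sigma$, with the following property. If \eqref{alg} is run on a symmetric $\hat\Sigma$ with $\nm{\hat\Sigma-\Sigma}\le\eta$, from any starting point, then all its accumulation points are within $\epsilon$ of $(\Lo,\Do)$.
\end{enumerate}
\end{theo}

The probability bound does not involve $\Do$. Part (iii) says that, on sample covariances, the limit points of the algorithm are consistent estimators whatever the initialization. The next result shows that the factor $\sqrt{r/n}$ cannot be improved by more than logarithms.

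\begin{theo}\label{lower}
There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $2\le r\le n/\log^7n$, $\Phi=\diag(1,4,\dots,4)$ and $\Do=d^\circ I$, with $d^\circ$ large enough in terms of $n$ and $r$. Then, with probability at least $c\sqrt{r/n}/\log n$, Problem \eqref{prob} has a local minimizer with nonzero residual in which one noise variance is zero. It is a fixed point of \eqref{alg}.
\end{theo}

\section{Properties of Gaussian Loadings}\label{sec:rand}

In this section and the next we put
\[
\ell=\chi\log n,\qquad \gamma=\sqrt{r/n},\qquad p=\ell\gamma^2,\qquad g=\ell^8/n .
\]
By enlarging $C$ we may assume that $n$, and hence $\ell$, exceeds any given absolute constant, and that $\gamma\le\ell^{-14}$. We use both facts without further comment. For $S\subset\{1,\dots,n\}$ with complement $T$, define
\[
K=\Lo_{T,T},\qquad E=G_T(G_T\tp G_T)^{-1}G_S\tp,\qquad\text{so that}\quad E\tp G_T=G_S .
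\]

\begin{lemm}\label{reg}
With probability $1-O(\ell^{14}\gamma)$ the matrix $G$ is \emph{regular}, meaning that:
\begin{enumerate}
\item[(R1)] Its singular values lie in $[\sqrt n/2,2\sqrt n]$.
\item[(R2)] $\nm{U_{S,I}}^2\lesssim(s\log(en/s)+|I|)/n$ for all sets $S$ of size $s\ge1$ and all intervals $I\subset\{1,\dots,r\}$.
\item[(R3)] $\sum_{l\le m}U_{jl}^2\ge m/(4n)$ for all $j$ and all $\ell^2\le m\le r$.
\item[(R4)] $\#\{l:|1-\rho/\lambda_l|\le h\}\lesssim\ell(1+h\gamma n)$ for all $\rho,h>0$.
\item[(R5)] $\lambda_{k+1}\ge(1+4g)\lambda_k$ for all $k\le\min\{\ell^3,r-1\}$.
\item[(R6)] $\nm{E\tp v}^2\lesssim\ell^4/n$ whenever $|S|\le\ell^3$ and $v$ is a unit eigenvector of $K$.
\end{enumerate}
\end{lemm}

In particular, (R2) gives an absolute $c_0>0$ such that
\begin{equation}\label{spread}
P_{jj}\lesssim p\ \text{ for all }j,\qquad \nm{U_S}\le1/2\ \text{ whenever }|S|\le c_0n .
\end{equation}

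\proof
The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. The smallest has mean at least $\sqrt a-\sqrt b$ \cite[Theorem 5.32, Corollary 5.35]{Ve}. This gives (R1). By rotation invariance, the columns of $U$ indexed by $I$ are distributed, up to signs, as $Z(Z\tp Z)^{-1/2}$ with $Z$ an $n\times|I|$ standard Gaussian matrix. A union bound over the submatrices $Z_S$, with $t^2$ a large multiple of $s\log(en/s)$, gives (R2). Chi-square tail bounds give (R3).

Given $G_T$, the vector $E\tp v$ has independent centered Gaussian entries of variance at most $\nm{(G_T\tp G_T)^{-1}}$. This is $O(1/n)$ under (R1) and \eqref{spread}. A chi-square variable with $s$ degrees of freedom is $O(s\log n)$ outside probability $n^{-5s}$. Since $E\tp$ vanishes on $\ker K$ and the nonzero eigenvalues of $K$ are almost surely simple, (R6) follows by a union bound. All these events fail with probability $O(1/n)$.

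For (R4) we follow the Schur complement argument of \cite{ESY}. If $\chi=r$ or $h>1/4$ the claim is trivial, because $r\le\gamma n$. So let $\chi=\cond\Phi$. It suffices to bound $N=\#\{l:|\lambda_l-\rho|\le h\rho\}$ for $h\le1/2$. We may take $\Phi=\diag(\phi_l)$. Let $z_l$ be the columns of $G$, and put $W=\Phi^{1/2}G\tp G\Phi^{1/2}$, $L^{(l)}=\Lo-\phi_lz_lz_l\tp$ and $w=\rho(1+\mathrm ih)$. Then
\[
\frac N{2h\rho}\le\operatorname{Im}\tr(W-w)^{-1},\qquad
[(W-w)^{-1}]_{ll}=\frac{-1}{w\,(1+\phi_lz_l\tp(L^{(l)}-w)^{-1}z_l)} .
\]
The vector $z_l$ is independent of $L^{(l)}$. Hence, outside probability $O(1/n)$, its projection on any $s\ge C_1\log n$ consecutive eigenvectors of $L^{(l)}$ has squared norm at least $s/2$, for every $l$. By interlacing, $L^{(l)}$ has at least $N-1$ eigenvalues within $h\rho$ of $\rho$. If $N>1+C_1\log n$, taking the imaginary part of the bracket gives $|[(W-w)^{-1}]_{ll}|\lesssim h/(\phi_lN)$. As $\rho\le2\lambda_r\lesssim n\max_l\phi_l$, we get $N^2\lesssim h^2\chi nr$. This proves (R4).

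For (R5) we integrate by parts, as in the Stein--Haff identity \cite{Hf}. The matrix $W$ is Wishart. Given its unit eigenvectors $o_i$, its eigenvalues have on $0<\lambda_1<\dots<\lambda_r$ a density
\[
f\propto\prod_{i<j}(\lambda_j-\lambda_i)\prod_i\lambda_i^{(n-r-1)/2}e^{-c_i\lambda_i/2},\qquad c_i=o_i\tp\Phi^{-1}o_i ;
\]
see \cite[Section 3.2]{Mu}. Since $f$ vanishes on the boundary, $\int\sum_{i\le k}\partial_i(\lambda_if)=0$. This reads
\[
\mathbb E\sum_{i\le k<j}\frac{\lambda_i}{\lambda_j-\lambda_i}=\frac{k(n-r+k)}2-\frac12\,\mathbb E\sum_{i\le k}c_i\lambda_i .
\]
If $s_0$ is the smallest singular value of $G$, then $W\succeq s_0^2\Phi$ and so $c_i\lambda_i\ge s_0^2$. The right side is therefore at most $\frac k2(n-(\sqrt n-\sqrt r)^2)\le k\gamma n$. By Markov's inequality the $k$-th condition in (R5) fails with probability at most $4k\ell^8\gamma$. Now sum over $k\le\ell^3$.
\qed

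\begin{lemm}\label{weight}
Let $G$ be regular, $S\neq\emptyset$, $\rho>0$, $1/n\le h\le1$ and $h_l=|1-\rho/\lambda_l|$. Then
\[
\Big\Vert\sum_{l:\,h_l\ge h}h_l^{-1}(u_l)_S(u_l)_S\tp\Big\Vert\lesssim\frac{|S|\ell}{nh}+\ell^2\gamma .
\]
\end{lemm}
\proof
Group the indices according to $h'\le h_l<2h'$, where $h'=2^jh\le1$, and put all remaining indices in the last group. Each group consists of at most two intervals. By (R2), (R4) and $r\le\gamma n$, it contributes $O((|S|\ell+\ell h'\gamma n)/(nh'))$. There are $O(\log n)$ groups.
\qed

\section{Convergence analysis}\label{sec:conv}

For $D\in\mathcal D_n$ and $L=P_{\mathcal L}(\Sigma-D)$, put
\begin{gather*}
\Delta=\Do-D,\qquad M=\Lo+\Delta,\qquad R=M-L,\\
\zeta=\nm{P_{\mathcal D}(\Sigma-L)-D}_F .
\end{gather*}
Thus $R$ is the residual and $\zeta$ is the length of the next step. We call $(L,D)$ a \emph{stalling pair} if
\[
R\ne0\qquad\text{and}\qquad\zeta\le n^{-5}\omega^{-2}\nm R .
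\]
We shall prove that, with high probability, no stalling pair exists. The step replaces $D_j$ by $(D_j+R_{jj})^+$, so
\begin{equation}\label{kkt}
R_{jj}\le\zeta\ \text{ for all }j,\qquad R_{jj}\ge-\zeta\ \text{ if }D_j>\zeta .
\end{equation}
Note that $D_j>\zeta$ holds in particular when $\Delta_j<-\zeta$.

\subsection{The structure of a stalling pair}

Fix a regular $G$ and a stalling pair. All definitions are invariant under a common rescaling of $\Phi,\Do,L,D$, so we normalize $\nm R=1$. Let $(\theta_a,x_a)$ be the eigenpairs of $M$ that define $L$, in decreasing order, and let $Q=\sum_{a>r}x_ax_a\tp$. Define the set of \emph{spikes} $S=\{i:\Delta_i\ge1/2\}$, its complement $T$, its size $k$, and
\begin{gather*}
\sigma=\frac1n+\Big(\frac1n\sum_j(\Delta_j^-)^3\Big)^{1/3},\qquad\delta=\frac1n+\max_j\Delta_j^-\ \ge\sigma,\\
\Psi=\sum_{a>r}\theta_a^+\nm{\Delta x_a}^2=\sum_j\Delta_j^2(R^+)_{jj}.
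\end{gather*}

\begin{lemm}\label{basic}
The following hold.
\begin{enumerate}
\item[(a)] If $\Delta_j=-d\le-\sigma/2$ and $t\ge0$, then $\sum_{a>r,\,\theta_a>t}\theta_ax_a(j)^2\ge d/3-O(pt)$.
\item[(b)] $\delta\lesssim p$, $\ \delta\lesssim1/n+p\lambda_r$, $\ \theta_{r+1}=1$ and $R=MQ$.
\item[(c)] $|R|_{jj}\le2\delta$ for all $j$. Moreover $\nm{\Delta_T}\le3\delta$, $\ \tr\Delta_T^+\le4n\sigma$, and $1-Q_{jj}\lesssim p$ for $j\in T$.
\item[(d)] $\Delta_i^2|R|_{ii}\lesssim p\delta^3$ and $\Delta_i^2Q_{ii}\lesssim p\delta^2$ for $i\in S$. Moreover $1\le k\le2r$.
\item[(e)] $\Psi\lesssim n\sigma^3$.
\end{enumerate}
\end{lemm}
\proof
We have $M\succeq\Delta$ and $R^-=M^-$. So \eqref{kkt} gives $\tr R^+\le\tr\Delta^-+n\zeta\le n\sigma$. It follows that at most $r+n/t$ entries of $\Delta$ exceed $t\sigma$. Also, at most $n/t$ entries are below $-t\sigma$. For a large constant $t$, the set $J$ of all these indices has $\nm{U_J}\le1/2$ by \eqref{spread}. A vector in the range of $U$ then keeps at least half of its norm outside $J$. Applying this to $\Lo x=Mx-\Delta x$ gives
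\begin{equation}\label{star}
\nm{\Lo x}\lesssim\nm{Mx}+\sigma\nm x\qquad\text{for all }x .
\end{equation}
Hence $\Lo(|M|+\sigma)^{-1}$ has norm $O(1)$. Its range lies in that of $P$, so its rows have squared norm $O(p)$. Since $(\Lo x_a)(j)=(\theta_a-\Delta_j)x_a(j)$, this means
\begin{equation}\label{dia}
\sum_a\Big(\frac{\theta_a-\Delta_j}{|\theta_a|+\sigma}\Big)^2x_a(j)^2\lesssim p\qquad\text{for all }j .
\end{equation}
If $|\Delta_j|\ge\sigma/2$, the weights $x_a(j)^2$ therefore put mass $1-O(p)$ on the eigenvalues between $\Delta_j/2$ and $2\Delta_j$.

(a) We get $(R^-)_{jj}\ge(1-O(p))d/2$, and then $(R^+)_{jj}\ge d/3$ by \eqref{kkt}. The eigenvalues in $(0,t]$ contribute $O(pt)$.

(b) Taking $t=1$ in (a) gives $d\lesssim p$. Thus $\delta\le1/n+\delta/2+O(p)$, that is, $\delta\lesssim p$. As $\nm{R^-}\le\delta<1$, we must have $\theta_{r+1}=1$, and then $R=MQ$. The other bound follows from $\Lo_{jj}+\Delta_j\ge R_{jj}\ge-\zeta$ when $\Delta_j<-\zeta$.

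(c) We have $(R^+)_{jj}\le(R^-)_{jj}+\zeta\le\delta$. If $\sigma\le\Delta_j<1/2$, the eigenvalues in $[\Delta_j/2,2\Delta_j]$ belong to $R$, so $\Delta_j\le3(R^+)_{jj}$. This gives both bounds on $\Delta_T$. The bound on $1-Q_{jj}$ is the part $a\le r$ of \eqref{dia}.

(d) Let $i\in S$. Then $M\succeq\min\{\lambda_1,\Delta_i\}(P+e_ie_i\tp)-\delta I$, and $P+e_ie_i\tp$ has $r+1$ eigenvalues at least $1/2$. Hence $\min\{\lambda_1,\Delta_i\}\le4$. Since $\Delta_i\le\nm{\Do}$, we obtain $\nm\Delta\le4\omega$, and so $\nm\Delta^2\zeta\le16n^{-5}$.

By \eqref{dia}, $\Delta_i^2\sum_{|\theta_a|\le\delta}x_a(i)^2\lesssim p\delta^2$. Thus $\Delta_i^2(R^-)_{ii}\lesssim p\delta^3$, and \eqref{kkt} gives the same bound for $R^+$. The eigenvalues above $\delta$ contribute at most $|R|_{ii}/\delta$ to $Q_{ii}$, which proves the second bound. In particular $Q_{ii}\le1/2$, so $k\le2\tr(I-Q)=2r$. If $k=0$ we would have $\theta_{r+1}\le3\delta$.

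(e) By \eqref{star}, $\nm{\Delta x_a}\lesssim|\theta_a|+\sigma$. By \eqref{kkt} and $M\succeq\Delta$,
\[
\Psi\le\sum_a\theta_a^-\nm{\Delta x_a}^2+16n^{-4}\lesssim\tr(\Delta^-)^3+\sigma^2\tr\Delta^-+n^{-4}\lesssim n\sigma^3 .
\]
\qed

Next we show that each spike displaces essentially one true factor. For $0<h\le1$, let $P_h$ be the projector onto the $u_l$ with $\lambda_l\le1+h$, and let $N(h)$ be its rank.

\begin{lemm}\label{count}
If $k\le r$ then $\lambda_k\ge1/2$. In all cases,
\[
N(h)\le k+O\Big(\ell+\frac k{\ell^2}+\ell\gamma n(h+\ell\sigma)\Big),\qquad (P_h)_{jj}\lesssim\frac{k\ell}n+\ell\gamma(h+\ell\sigma).
\]
\end{lemm}
\proof
The last bound follows from the previous one and (R2). The bound on $N(h)$ is trivial for $k>r$, so let $k\le r$. The vectors that vanish on $S$ and are orthogonal to $u_{k+1},\dots,u_r$ form a space of codimension at most $r$. It contains a unit vector $x$ with $x\tp Mx\ge\theta_{r+1}=1$. Write $x=v+w$ with $v=Px$. Then
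\[
\nm v^2+\nm w^2\le\lambda_k\nm v^2+2v\tp\Delta_T^+v+6\delta\nm w^2 ,
\]
so $v\neq0$. With $J_t=\{j\in T:\Delta_j>t\}$, (R2) and Lemma \ref{basic}(c) give
\[
v\tp\Delta_T^+v=\int_0^1\nm{v_{J_t}}^2dt\lesssim(\ell\sigma+k/n)\nm v^2 .
\]
Hence $\lambda_k\ge1-O(\ell\sigma+k/n)\ge1/2$. Now count the eigenvalues between this level and $1+h$ by (R4).
\qed

\begin{lemm}\label{cube}
We have $\sigma\lesssim k\ell/n$.
\end{lemm}
\proof
Suppose $\sigma\ge C_1k\ell/n$ with $C_1$ large. For $d=2^{m-1}\sigma\le\delta$, $m\ge0$, put $h=\ell d$ and $J=\{j:d\le\Delta_j^-<2d\}$. Let $V$ have the columns $\sqrt{\theta_a}\,x_a$ with $a>r$ and $\theta_a>h$, so that $\nm V\le1$. For $j\in J$, row $j$ of $V$ has squared norm at least $d/4$, by Lemma \ref{basic}(a). Row $j$ of $P_hV$ has squared norm at most $d/100$, by Lemma \ref{count}.

On the range of $I-P_h$, the eigenvalues of $\Lo$ are at distance at least $h$ from the interval $(h,1]$. Since $(\theta_a-\Lo)x_a=\Delta x_a$,
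\[
|J|\,d/8\le\nm{(I-P_h)V}_F^2\le\Psi/h^2 .
\]
Thus $|J|d^3\lesssim n\sigma^3/\ell^2$. Summing over the $O(\log n)$ values of $d$,
\[
\sum_j(\Delta_j^-)^3\le n\sigma^3\big(1/8+O(1/\ell)\big)\le n(2\sigma/3)^3 .
\]
This gives $\sigma\le3/n$, a contradiction.
\qed

\subsection{Many spikes are impossible}

\begin{lemm}\label{many}
We have $k\le\ell^3$.
\end{lemm}
\proof
Suppose $k>\ell^3$. Then $r\ge k/2>\chi$, so $\chi=\cond\Phi$ and $\lambda_1\ge\lambda_r/(16\chi)$. Put $\kappa=\min\{1,\lambda_r\}$. We claim that
\[
\delta\lesssim\kappa p,\qquad\sigma\lesssim\kappa k\ell/n .
\]
This is already known if $\lambda_r\ge1/2$. Otherwise $k>r$ by Lemma \ref{count}, and $\Psi\ge\nm{(I-\Lo)x_{r+1}}^2\ge1/4$. Then $\delta\ge\sigma\gtrsim n^{-1/3}$, and the claim follows from $\delta\lesssim1/n+p\lambda_r$.

Let $\Pi_S$ be the coordinate projector onto $S$. By \eqref{spread}, $P+\Pi_S$ has $r+k$ eigenvalues at least $1/2$. Since $M\succeq\min\{\lambda_1,1/2\}(P+\Pi_S)-\delta I$, we get $\theta_{r+k}\gtrsim\kappa/\ell$. So the matrix $V=[x_{r+1},\dots,x_{r+k}]$ satisfies
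\[
\nm{\Delta V}_F^2\lesssim\ell\Psi/\kappa\lesssim\kappa^2b,\qquad b:=\ell^4k^3/n^2 .
\]
Consequently $\nm{V_S}_F^2\lesssim b$ and $\nm{(I-P)V}_F^2\lesssim\ell^2b$.

Take $h=\ell^4k/n$. For $\lambda_l>1+h$ we have $h_l:=1-1/\lambda_l\ge h/2$, and $|u_l\tp x_a|\le|u_l\tp\Delta x_a|/h_l$ for $a>r$. Using Lemma \ref{weight} with $\rho=1$ for the second estimate, we find
\[
\nm{(P-P_h)V}_F^2\lesssim\frac b{h^2}=\frac k{\ell^4},\qquad
\nm{((P-P_h)V)_S}_F^2\lesssim\frac1{\ell^3}\,\frac bh=\frac{k^2}{\ell^3n}.
\]
Let $m=N(h)$ and $Z=[u_1,\dots,u_m]\tp V$, and let $B=U_{S,\{1,\dots,m\}}$. The estimates above and Lemma \ref{count} give
\[
\nm{BZ}_F^2\lesssim\frac{k^2}{\ell^3n},\qquad k-O(k/\ell^2)\le\nm Z_F^2\le m\le k+O(k/\ell^2).
\]
On the other hand $I-ZZ\tp\succeq0$, so (R2) and (R3) give
\[
\nm{BZ}_F^2\ge\nm B_F^2-\nm B^2\tr(I-ZZ\tp)\ge\frac{km}{4n}-O\Big(\frac{k\ell}n\cdot\frac k{\ell^2}\Big)\gtrsim\frac{k^2}n .
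\]
This is a contradiction.
\qed

\subsection{Few spikes are improbable}

Put $\delta_0=\ell^7/n=g/\ell$ and $\varepsilon=\delta_0\sqrt{\ell^3p}=\ell^9\gamma/n$, so that $\varepsilon\le\delta_0$.

\begin{lemm}\label{sup}
We have $k\le r$ and $\delta\lesssim\delta_0$.
\end{lemm}
\proof
If $k>r$, the range of $Q$ contains a unit vector supported on $S$. This is impossible, since $\sum_{i\in S}Q_{ii}\lesssim kp\delta^2$ is less than $1$.

Assume $\delta\ge4/n$ and let $j$ maximize $\Delta_j^-$. Put $y_a=\Lo x_a=(\theta_a-\Delta)x_a$. By Lemma \ref{basic}(a),
\[
\delta\lesssim\sum_{a>r,\ \theta_a>3\delta}y_a(j)^2/\theta_a .
\]
There are at most $k$ terms, because $M\preceq\Lo+\Delta_S+3\delta I$. For each of them, Lemma \ref{basic}(c,d) gives $\nm{\Delta x_a}\lesssim\delta$, and hence $\nm{y_a}\lesssim\theta_a$. By Lemma \ref{count},
\[
(P_\delta y_a)(j)^2/\theta_a\lesssim k\ell/n+\ell^2\gamma\delta .
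\]
For $\lambda_l>1+\delta$ we have $|u_l\tp y_a|=|u_l\tp\Delta x_a|/(1-\theta_a/\lambda_l)$. Hence
\[
\frac{((P-P_\delta)y_a)(j)^2}{\theta_a}\lesssim\frac{\delta^2}{\theta_a}\sum_{\lambda_l>1+\delta}\frac{U_{jl}^2}{(1-\theta_a/\lambda_l)^2}.
\]
The right side is $O(p\delta)$ if $\theta_a\le1/2$. Otherwise it is $O(\ell/n+\ell^2\gamma\delta)$, by Lemma \ref{weight}. Altogether $\delta\lesssim\ell^7/n+\ell^5\gamma\delta$, and the last term can be absorbed on the left.
\qed

Lemma \ref{basic} now gives
\begin{equation}\label{small}
\begin{gathered}
\nm{\Delta_T}\lesssim\delta_0,\qquad|R|_{jj}\lesssim\delta_0,\qquad\nm{Q_S}_F\lesssim\varepsilon,\\
\nm{R_S}_F+\nm{\Delta_SR_S}_F\lesssim\varepsilon\sqrt{\delta_0}.
\end{gathered}
\end{equation}
We use these bounds to remove the spikes and to compare the pair with data that are independent of $G_S$. This is in the spirit of leave-one-out analysis \cite{MWCC}. Define
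\[
\bar M=M_{T,T}=K+\Delta_T,\qquad\hat Q=Q_T+EQ_S .
\]
We have $\nm E\lesssim1$ and $K\hat Q=(\Lo Q)_T$. Therefore $\hat Q=Q+O(\varepsilon)$ and
\begin{equation}\label{red}
\bar M\hat Q=R_T+\Delta_TEQ_S=R_T+O(\delta_0\varepsilon)=\hat QR-ER_S+O(\delta_0\varepsilon).
\end{equation}

\begin{lemm}\label{gap}
Let $\tau$ be the $k$-th smallest nonzero eigenvalue of $K$. Then $|\tau-1|\lesssim\delta_0$. If we rescale so that $\tau=1$ and put $\rho=1+g$, then all other eigenvalues of $K$ lie outside $(1-3g,1+3g)$, and $\nm{|K-\rho|^{-1/2}E}\lesssim1$.
\end{lemm}
\proof
Let $\bar\tau$ be the $(r+1-k)$-th largest eigenvalue of $\bar M$, which is also its $(n-r)$-th smallest. Then $|\bar\tau-\tau|\lesssim\delta_0$. Interlacing gives $\bar\tau\ge1$. Testing $\bar M$ on the image under $\hat Q$ of the range of $Q$ gives $\bar\tau\le1+O(\varepsilon)$, by \eqref{red}.

The nonzero eigenvalues $\tau_1\le\dots\le\tau_r$ of $K$ are those of $\Lambda^{1/2}(I-U_S\tp U_S)\Lambda^{1/2}$, where $\Lambda=\diag(\lambda_l)$. Fix $m$ and put $\rho'=(1-g/4)\lambda_m$. Lemma \ref{weight} with $h=g/4$ shows that $I-\rho'\Lambda^{-1}-U_S\tp U_S$ is positive definite on the coordinates $l\ge m$. Thus
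\[
(1-g/4)\lambda_m\le\tau_m\le\lambda_m\qquad\text{for all }m .
\]
With (R5) this gives the separation. With (R4) and a dyadic sum it gives $\sum_l|\tau_l-\rho|^{-1}\lesssim\ell/g+\ell^2\gamma n$. By (R6),
\[
\nm{|K-\rho|^{-1/2}E}_F^2\lesssim(\ell^4/n)(\ell/g+\ell^2\gamma n)\lesssim1 .
\]
\qed

The next lemma is the heart of the argument. Once $G_T$ is fixed, all the values of $G_S$ for which $S$ can be a set of spikes lie close to a single subspace of codimension $k$.

\begin{lemm}\label{slab}
Let $G$ and $G'$ be regular, with $G_T=G'_T$. Suppose that, for the same $\Phi$ and $\Do$, each admits a stalling pair whose set of spikes is $S$. Then
\[
\nm{G_S\xi}\lesssim\ell^{13}\gamma/n
\]
for a unit vector $\xi$ that depends only on $G'$ and its stalling pair.
\end{lemm}
\proof
Primes refer to $G'$. The matrix $K$ is common to both pairs, and we rescale both so that $\tau=1$. Then $\mu=\nm R$ and $\mu'=\nm{R'}$ equal $1+O(\delta_0)$, and \eqref{small} and \eqref{red} remain valid. Put
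\[
H=\Delta_T-\Delta'_T=\bar M-\bar M',\qquad q=\nm{Q-Q'}_F,\qquad A=|\bar M-\rho| .
\]
Recall that $\delta_0=g/\ell$. So $\bar M$ has one eigenvalue equal to $1+O(\delta_0)$, with unit eigenvector $w$. It has $r-k$ eigenvalues above $1+2g$, and the rest are below $1-2g$. In particular $\nm{A^{-1}}\le2/g$. Also $\nm{(\bar M-\rho)^{-1}(K-\rho)}\le2$, that is, $A^{-2}\preceq4(K-\rho)^{-2}$. The square root is operator monotone \cite[Chapter V]{Bh}, so Lemma \ref{gap} gives
\begin{equation}\label{half}
\nm{A^{-1/2}E}+\nm{A^{-1/2}E'}\lesssim1 .
\end{equation}

\emph{Step 1: $q\lesssim\varepsilon+(\sqrt{\delta_0}/g)\nm H_F$.}
Let the columns of $X$ be the top $r-k$ unit eigenvectors of $\bar M$, so that $\bar MX=X\Gamma$ with $\Gamma$ diagonal. By \eqref{red} for the primed pair, $Z=X\tp\hat Q'$ satisfies
\[
\Gamma Z-ZR'=X\tp\big(H\hat Q'-E'R'_S+O(\delta_0\varepsilon)\big).
\]
In an eigenbasis of $R'$, this is solved by dividing each entry by $\nu-\theta$. Here $\nu\ge1+2g$ is an entry of $\Gamma$ and $\theta\le\rho$ is an eigenvalue of $R'$. For the three terms on the right, bound $1/(\nu-\theta)$ by $2+2|\theta|/g$, by $1/(\nu-\rho)$ and by $1/g$, respectively. This gives
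\[
\nm Z_F\lesssim\nm H_F+\nm{H\hat Q'R'}_F/g+\nm{A^{-1}E'}\,\nm{R'_S}_F+\delta_0\varepsilon/g .
\]
The rows of $\hat Q'R'=R'_T+E'R'_S$ have norm $O(\sqrt{\delta_0})$, and $\nm{A^{-1}E'}\lesssim g^{-1/2}$. Hence $\nm Z_F\lesssim\varepsilon+(\sqrt{\delta_0}/g)\nm H_F$.

Let $\tilde Q$ be the projector onto the vectors supported on $T$ and orthogonal to $X$. Like $Q'$, it has rank $n-r$. Therefore
\[
\nm{\tilde Q-Q'}_F=\sqrt2\,\nm{(I-\tilde Q)Q'}_F\lesssim\nm Z_F+\varepsilon .
\]
The same argument for the unprimed pair has no $H$ term, and gives $\nm{\tilde Q-Q}_F\lesssim\varepsilon$. Step 1 follows.

\emph{Step 2: $\nm H_F\lesssim\varepsilon\sqrt{\delta_0}$ and $|\mu-\mu'|\lesssim\varepsilon$.}
By \eqref{red},
\[
\hat Q\tp H\hat Q'=R\hat Q'-\hat Q\tp R'+O(\delta_0\varepsilon).
\]
Since $RQ=R$ and $Q'R'=R'$, this can be written as
\begin{equation}\label{diff}
R-R'=\hat Q\tp H\hat Q'+R(Q-\hat Q')-(Q'-\hat Q)\tp R'+O(\delta_0\varepsilon).
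\end{equation}
Take the inner product with $H=D'_T-D_T$. For $j\in T$ we have $R_{jj}(D'_j-D_j)\lesssim\zeta$. This follows from \eqref{kkt} unless $D'_j<D_j\le\zeta$, and in that case $|H_j|\le\zeta$. The same holds with the two pairs exchanged, so $\ip{H,R-R'}\lesssim n^{-4}$.

By Lemma \ref{basic}(c), $\nm{H-QHQ'}_F\lesssim\sqrt p\,\nm H_F$. So the first term on the right of \eqref{diff} contributes at least $\nm H_F^2/2$. For the next two terms we use $\nm{RH}_F+\nm{R'H}_F\lesssim\sqrt{\delta_0}\,\nm H_F$. We obtain
\[
\nm H_F^2\lesssim\sqrt{\delta_0}\,(q+\varepsilon)\nm H_F+n^{-4}.
\]
As $n^{-2}\le\varepsilon\sqrt{\delta_0}$, this gives $\nm H_F\lesssim\sqrt{\delta_0}\,(q+\varepsilon)$. Step 1 now reads $q\lesssim\varepsilon+q/\ell$, so $q\lesssim\varepsilon$. The bound on $H$ follows, and \eqref{diff} gives $|\mu-\mu'|\le\nm{R-R'}\lesssim\varepsilon$.

\emph{Step 3: the displaced factor.}
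Let $x=x_{r+1}$ and $\hat x=x_T+Ex_S$, and define $x'$ and $\hat x'$ in the same way. By \eqref{small}, $\nm{x'_S}\lesssim\varepsilon\sqrt{\delta_0}$ and the entries of $\hat x'$ are $O(\sqrt{\delta_0})$. By \eqref{red},
\[
(\bar M-\mu')\hat x'=H\hat x'+(\Delta'_T-\mu')E'x'_S .
\]
Step 2 and \eqref{half} then give $\nm{A^{-1/2}(\bar M-\mu')\hat x'}\lesssim\varepsilon\sqrt{\delta_0}$. On $w^\perp$ we have $|\bar M-\mu'|\succeq A/2$, and these two matrices commute. Therefore
\[
\hat x'=c'w+v',\qquad v'\perp w,\qquad\nm{A^{1/2}v'}\lesssim\varepsilon\sqrt{\delta_0}.
\]
It follows that $\nm{v'}\lesssim\varepsilon$ and $|c'|=1+O(\varepsilon)$. By \eqref{half}, also $\nm{E\tp v'}\lesssim\varepsilon\sqrt{\delta_0}$. The same bounds hold for the decomposition $\hat x=cw+v$.

Put $y=\Lo x=(\mu-\Delta)x$ and $y'=(\mu'-\Delta')x'$. Using Step 2 again,
\begin{align*}
\frac{y_T}{c\mu}&=w-\frac{\Delta_Tw}\mu+\frac vc+O(\varepsilon\sqrt{\delta_0}),\\
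\frac{y'_T}{c'\mu'}&=w-\frac{\Delta_Tw}\mu+\frac{v'}{c'}+O(\varepsilon\sqrt{\delta_0}).
\end{align*}
Since $y$ lies in the range of $G$, we have $E\tp y_T=y_S$, which is $O(\varepsilon\sqrt{\delta_0})$ by \eqref{small}. Subtracting the two lines gives $\nm{E\tp y'_T}\lesssim\varepsilon\sqrt{\delta_0}$. Finally write $y'=G'\xi'$. Then $E\tp y'_T=G_S\xi'$ and $\nm{\xi'}\gtrsim n^{-1/2}$. The vector $\xi=\xi'/\nm{\xi'}$ satisfies $\nm{G_S\xi}\lesssim\varepsilon\sqrt{n\delta_0}\le\ell^{13}\gamma/n$.
\qed

\begin{propo}\label{nostall}
With probability $1-O(\ell^{14}\gamma)$, the matrix $G$ is regular and no stalling pair exists.
\end{propo}
\proof
Fix $S$ with $1\le k=|S|\le\min\{r,\ell^3\}$ and condition on $G_T$. Consider the values of $G_S$ for which $G$ is regular and admits a stalling pair with spikes $S$. If there are any, choose one to serve as $G'_S$. By Lemma \ref{slab} they all satisfy $\nm{G_S\xi}\lesssim\ell^{13}\gamma/n$, for one fixed unit vector $\xi$. The entries of $G_S\xi$ are independent standard Gaussians, so this has probability at most $(C_1\ell^{13}\gamma/n)^k$. Summing over $S$ gives $\sum_{k\ge1}(C_1\ell^{13}\gamma)^k\lesssim\ell^{13}\gamma$. Lemma \ref{reg} completes the proof.
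\qed

\subsection{Proof of Theorem \ref{main}}

We work on the event of Proposition \ref{nostall}.

(i) Let $F_t=\nm{\Sigma-L_{t+1}-D_t}_F^2$ and $\zeta_t=\nm{D_{t+1}-D_t}_F$. Since $P_{\mathcal D}$ projects onto a convex set,
\begin{equation}\label{desc}
F_{t+1}\le\nm{\Sigma-L_{t+1}-D_{t+1}}_F^2\le F_t-\zeta_t^2 .
\end{equation}
No pair is stalling, so $\zeta_t^2\ge\beta F_t$ and $F_t\le(1-\beta)^tF_0$. As $\zeta_t\le\sqrt{F_t}$, the sequence $D_t$ has a limit $D_\infty$, and
\[
\nm{D_t-D_\infty}_F\le2\beta^{-1}e^{-\beta t/2}\sqrt{F_0}.
\]
The matrix $\Sigma-D_\infty=\Lo+(\Do-D_\infty)$ has rank at most $r$. Hence the support $J$ of $\Do-D_\infty$ has at most $2r$ elements. By \eqref{spread} the vectors $u_l$ and $e_j$, $j\in J$, are linearly independent, so that rank equals $r+|J|$. Thus $D_\infty=\Do$. Finally $\nm{L_{t+1}-\Lo}_F\le\nm{D_t-\Do}_F+\sqrt{F_t}$, which proves (i).

(ii) By (i) there is no other fixed point. Let $(L,D)$ be a local minimizer, with residual $R$. Convexity gives $D=P_{\mathcal D}(\Sigma-L)$. Perturbing $L$ by congruences gives $RL=0$. If $L$ has rank less than $r$, adding a small rank one term shows that $R\preceq0$. No eigenvalue of $R$ exceeds a nonzero eigenvalue of $L$, since otherwise rotating the eigenvector of $L$ towards that of $R$ lowers the cost. So $L$ is a value of $P_{\mathcal L}(\Sigma-D)$, and $(L,D)$ is a fixed point.

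(iii) Inequality \eqref{desc} holds for any symmetric input $\hat\Sigma$, so $\zeta_t\to0$. Both projections have closed graphs, so all accumulation points are fixed points for $\hat\Sigma$. Fixed points satisfy $0\le D_j\le|\hat\Sigma_{jj}|$ and $\nm L\le\nm{\hat\Sigma-D}$. They therefore stay bounded as $\hat\Sigma\to\Sigma$, and each of their limits is a fixed point for $\Sigma$. Now apply (ii).
\qed

\begin{rem}
Part (iii) gives no sample size, because $\eta$ comes from compactness. The exponents in Theorem \ref{main} have not been optimized, and the bound says nothing at the small dimensions simulated in \cite{CFZ}.
\end{rem}

\section{Spurious Heywood Minima}\label{sec:low}

We now prove Theorem \ref{lower}. In this section $p=(r+\log n)/n$, $\delta=(\log n)/n$ and $\gamma=\sqrt{r/n}$. Fix an index $i$, take $S=\{i\}$, and define $T$ and $K$ as before. The matrix $E$ is now a vector, which we call $\eta$, and $s:=\Lo_{T,i}=K\eta$. Rescale so that the smallest nonzero eigenvalue of $K$ is $1$. Let $v$ be its unit eigenvector, let $N=\diag(v_j^2)$, and let $\Pi$ be the projector onto the range of $K$.

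\begin{lemm}\label{good}
With probability at least $1/2$, the matrix $G_T$ has the following properties. Its singular values are within $\sqrt n/100$ of $\sqrt n$. The other nonzero eigenvalues of $K$ lie in $[3,5]$. We have $\Pi_{jj}\lesssim p$ and $\nm N\lesssim\delta$. Finally,
\begin{equation}\label{curv}
\nm{N^{1/2}(I-\Pi)Ny}^2\gtrsim n^{-3}\nm y^2\qquad\text{for all $y$ in the range of $K$.}
\end{equation}
\end{lemm}
\proof
All but \eqref{curv} follow as (R1) and (R2) did. By rotation invariance we may take the range of $K$ to be that of an $(n-1)\times r$ standard Gaussian matrix $Z$, and $v=z/\nm z$ with $z$ the first column of $Z$. Let $Z_j$ be the rows of $Z$. Write $y=Z\alpha$ and $\Pi Ny=-Z\alpha'/\nm z^2$. The left side of \eqref{curv} is at least
\[
\nm z^{-6}\sum_j\ip{Y_j,(\alpha,\alpha')}^2,\qquad Y_j=\mathbf 1_{\{|z_j|\le1\}}\,(z_j^3Z_j,\,z_jZ_j)\in\mathbb R^{2r}.
\]
The $Y_j$ are independent, identically distributed and subgaussian with an absolute constant. Their second moment matrix splits into $2\times2$ blocks of two fixed positive definite types. The empirical second moment matrix differs from it by $O(\sqrt p)$ outside probability $O(1/n)$ \cite[Theorem 5.39, Remark 5.40]{Ve}. So the sum is at least a constant times $n\nm\alpha^2\gtrsim\nm y^2$.
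\qed

Fix such a $G_T$. For a small diagonal $\Delta$ indexed by $T$, write $K+\Delta=L(\Delta)+R(\Delta)$, where $L(\Delta)$ is the spectral part above $2$. The function $f(\Delta)=\nm{R(\Delta)}_F^2$ has gradient $2\diag R(\Delta)$.

Consider the map $\Delta\mapsto\Delta-\diag R(\Delta)=\diag(L(\Delta)-K)$, which sends $0$ to $-N$. The derivative of $L(\Delta)$ in a direction $H$ is $O(\nm H)$, and its compression to $\ker L(\Delta)$ is zero. For $\nm\Delta\lesssim\delta$, the projector onto the range of $L(\Delta)$ has rows of norm $O(\sqrt p)$. So the map is $O(\sqrt p)$-Lipschitz there, and it has a fixed point
\[
\Delta_*=-N+O(\sqrt p\,\delta).
\]
At $\Delta_*$ the gradient of $f$ vanishes and, by the same derivative bound, its Hessian is positive definite. Put $R_*=R(\Delta_*)$.

\begin{lemm}\label{trap}
If $s\tp R_*s<0$, then for all large $d^\circ$ Problem \eqref{prob} has a local minimizer with $D_i=0$ and nonzero residual.
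\end{lemm}
\proof
Describe $M=\Sigma-D$ by $\Delta=\Do_T-D_T$ and $b=1/M_{ii}$. For small $b>0$ and $\Delta$ near $\Delta_*$, exactly $r$ eigenvalues of $M$ exceed $2$. The others are the zeros in $|z|<2$ of
\[
\det\Big(K+\Delta-z-\frac{b\,ss\tp}{1-bz}\Big).
\]
The sum $F(\Delta,b)$ of their squares is the cost minimized over $L$. By the argument principle $F$ is analytic near $(\Delta_*,0)$, and first order perturbation gives
\[
F(\Delta,b)=f(\Delta)-2b\,s\tp R(\Delta)s+O(b^2).
\]
So, near this point, $F$ is strictly convex in $\Delta$ and increasing in $b$. The constraint $D_i\ge0$ reads $b\ge b_0:=1/(\Lo_{ii}+d^\circ)$. The other constraints are inactive for large $d^\circ$. By the implicit function theorem, $F(\cdot,b_0)$ has a critical point near $\Delta_*$. It gives a constrained local minimum, whose value is close to $f(\Delta_*)>0$.
\qed

\noindent{\em Proof of Theorem \ref{lower}.}
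Write $R_*=\mu ww\tp+R_0$, where $\mu=1+O(\delta)$, $w=v+O(\delta)$ and $R_0$ is the spectral part near zero. Its projector is $Q_0=I-\Pi+O(\delta)$. Since $\Pi\eta=\eta$ and $Q_0K=R_0-Q_0\Delta_*$,
\begin{align*}
R_0&=(I-\Pi)\Delta_*(I-\Pi)+O(\delta^2),\\
Q_0s&=-(I-\Pi)\Delta_*\eta+O(\delta^2\nm\eta).
\end{align*}
Therefore
\[
s\tp R_0s=-\nm{N^{1/2}(I-\Pi)N\eta}^2+O(\sqrt p\,\delta^3\nm\eta^2).
\]
By our assumption on $r$, the quantity $\sqrt p\,\log^3n$ is small. So \eqref{curv} gives an absolute $c_1>0$ with
\begin{equation}\label{sign}
s\tp R_*s\le2\ip{\eta,Kw}^2-c_1n^{-3}\nm\eta^2 .
\end{equation}

Given $G_T$, the vector $\eta$ is the image of the standard Gaussian vector $G_i\tp$ under a matrix whose singular values are of order $n^{-1/2}$. Also $Kw=v+O(\delta)$. Split $G_i\tp$ into the one coordinate that determines $\ip{\eta,Kw}$ and the $r-1\ge1$ orthogonal coordinates. With probability of order $c_2\gamma/n$, the first is at most $c_2\gamma/n$ in absolute value. Independently, with probability bounded below, the others have norm of order $\sqrt r$ and contribute $O(\delta/\sqrt n)$ to $\ip{\eta,v-Kw}$.

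Let $\mathcal B_i$ be the event that all this happens and that $G_T$ is as in Lemma \ref{good}. Take $c_2$ to be a small constant. Then $\mathbb P(\mathcal B_i)\gtrsim\gamma/n$, and on $\mathcal B_i$ we have, by \eqref{sign},
\[
s\tp R_*s<0,\qquad\nm\eta\lesssim\gamma,\qquad|\ip{\eta,v}|\lesssim\delta/\sqrt n .
\]

It remains to show that these events do not overlap much. Let $u=u_1$. It lies in the range of $G$, so $u(i)=\ip{\eta,u_T}$. The eigenvalue equation gives $(K-\lambda_1)u_T=-u(i)K\eta$. Moreover $1\le\lambda_1\le1+\nm\eta^2$, because $G_T\tp G_T\preceq G\tp G\preceq(1+\nm\eta^2)G_T\tp G_T$. So on $\mathcal B_i$ the part of $u_T$ orthogonal to $v$ is $O(|u(i)|\,\nm\eta)$, and
\[
|u(i)|\le2|\ip{\eta,v}|\lesssim n^{-3/2}\log n .
\]
Up to sign, $u$ is a normalized standard Gaussian vector. By a Chernoff bound it has $O(\log n)$ coordinates this small, outside probability $n^{-2}$. Hence
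\[
\gamma\lesssim\sum_i\mathbb P(\mathcal B_i)\lesssim\log n\cdot\mathbb P\Big(\bigcup_i\mathcal B_i\Big)+\frac1n ,
\]
and the union has probability at least a constant times $\gamma/\log n$. Apply Lemma \ref{trap}, and Fatou's lemma as $d^\circ\to\infty$. Local minimizers are fixed points, as shown in the proof of Theorem \ref{main}(ii).
\qed

\section{Conclusions}

For exact factor models with Gaussian loadings of bounded condition number and rank up to $n/\mathrm{polylog}(n)$, alternating minimization recovers the true decomposition from every starting point with high probability, for any fixed noise variances. The same holds for any condition number when $r\le n^{1/30}$. In the first regime, with at least two factors, the worst-case probability of a spurious minimum is $\sqrt{r/n}$ up to logarithms. Three questions are not settled here: whether $\chi$ can be removed from the bound, what happens when $r$ is proportional to $n$, and how many samples are needed for the conclusion to carry over to a sample covariance.

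\end{document}
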